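\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\dist{\textup{dist}}

\title[Robust solutions as utility maximizers]{\bf A Distance Based Proof that Robust Optimal Solutions Maximize a Concave Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karimi, Moazeni, and Tun\c{c}el showed that classical robust linear optimization is a special case of maximizing a concave utility function of the slack variables. We prove both versions of their theorem in one paragraph, using the distance to a convex set. The proof needs no multipliers, derivatives, or Slater points. We also give a direct proof of their result that weight-space cuts preserve an optimal weight vector for utility functions that are non-decreasing under affine scaling. It avoids Farkas' Lemma and identifies the preserved vector.
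\end{abstract}
\maketitle

\section{Introduction} \label{intro}

The data of a linear program are seldom known exactly, and a decision maker (DM) usually gives up some objective value in return for protection against errors. This paper concerns two ways of modeling that exchange.
\begin{itemize}
\item \textbf{Robust optimization:} uncertainty sets are fixed in advance, and each constraint is tightened by a convex safety margin \cite{BEN,BS}.
\item \textbf{Utility maximization:} the preferences of the DM are described by a real-valued concave function of the slack variables. An algorithm asks the DM for supergradients of this function and turns the answers into cutting planes \cite{Karimi,KMT}.
\end{itemize}
The main theorem of Karimi, Moazeni, and Tun\c{c}el \cite{KMT} says that the second model contains the first. It has two versions, both stated for a robust problem with Slater points. For a suitable concave utility function, the set of maximizers is any one prescribed robust optimal solution \cite[Theorem 3.1]{KMT}. For another, it is the whole robust optimal set \cite[Theorem 3.2]{KMT}.

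\subsection{Some drawbacks of the existing proofs}
The authors of \cite{KMT} prove the first version by taking Karush--Kuhn--Tucker multipliers, building a shifted logarithmic barrier from them, and comparing gradients. This uses the Slater condition and derivatives of the safety margins, which need not exist even for interval uncertainty. Moreover, the resulting function can have more than one maximizer (Example \ref{square}).

For the second version they give two further constructions, both short. One is the indicator function of the optimal set. It equals $-\infty$ outside that set, so it is not real-valued and supplies no cutting planes there. The other is continuous, and starts from a description of the optimal set by linear equations and finitely many convex inequalities. We know of no later proof of either version.

\subsection{Contributions and overview}
We replace the three constructions by one: the utility of a slack vector is minus its distance to the slack vectors of the target set. The saving is largest for the first version, where optimality conditions disappear altogether. For the second, no description of the optimal set is needed. The convexity of the distance to a convex set is a textbook fact \cite[Section 4]{Rock}, and our contribution here is only to observe that it suffices. Azagra and Ferrera \cite{AF} proved the finer result, which we do not use, that a closed convex set is the zero set of a nonnegative $C^\infty$ convex function.

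We also simplify the longest argument in \cite{KMT}, which shows that a natural family of cuts keeps an optimal weight vector \cite[Propositions 4.1 and 4.2]{KMT}. The proof there assumes the contrary, applies Farkas' Lemma, extracts a cycle of iterates, and chains inequalities around the cycle. We evaluate the utility function at the \emph{dual} iterates instead. The best of them gives the required weight vector.

Section \ref{notions} fixes the notation, and Section \ref{utility} contains the entire proof of the main theorem. Section \ref{cuts} treats the cuts. In Section \ref{con}, we obtain utility functions with additional properties and conclude. We do not revisit the iteration bounds in \cite[Section 4.4]{KMT}, which draw on the general cutting-plane literature.

\section{Formulation, notation, and assumptions} \label{notions}

Let $A\in\mathbb R^{m\times n}$ have rows $a_1^\top,\ldots,a_m^\top$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We keep the standing assumptions of \cite{KMT}: $A$ has rank $n$, and
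\[
\mathcal F:=\{x\in\mathbb R^n: Ax\le b\}
\]
is bounded with nonempty interior. The robust problem is
\begin{equation} \label{robust}
\max\left\{c^\top x:\ a_i^\top x+f_i(x)\le b_i,\ i\in\{1,\ldots,m\}\right\},
\end{equation}
where each $f_i:\mathbb R^n\to\mathbb R$ is convex, hence continuous, and is nonnegative at the feasible points. Its set of optimal solutions is $X_{opt}$. The utility problem for a function $U:\mathbb R^m\to\mathbb R$ is
\begin{equation} \label{util}
\max\left\{g(x):=U(b-Ax):\ x\in\mathcal F\right\}.
\end{equation}
Norms are Euclidean, and $e$ is the all-ones vector. We write $Y$ and $S$ for the diagonal matrices formed from vectors $y$ and $s$.

\section{A distance based utility function} \label{utility}

The two choices of $X$ in the following theorem give Theorems 3.1 and 3.2 of \cite{KMT}, with the Slater condition weakened to feasibility.

\begin{theorem} \label{main}
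Suppose that \eqref{robust} is feasible. Let $X=\{x^*\}$ for some $x^*\in X_{opt}$, or let $X=X_{opt}$. Then there is a continuous concave function $U:\mathbb R^m\to\mathbb R$ for which the set of optimal solutions of \eqref{util} is exactly $X$.
\end{theorem}

\begin{proof}
The feasible region of \eqref{robust} is closed and convex, and it lies in the bounded set $\mathcal F$ because $f_i\ge0$ on it. So $X$ is a nonempty compact convex subset of $\mathcal F$. Define
\[
U(s):=-\min_{z\in X}\|s-(b-Az)\|.
\]
If $z$ and $z'$ attain the minimum for $s$ and $s'$, and $\lambda\in[0,1]$, then the triangle inequality with the candidate $\lambda z+(1-\lambda)z'\in X$ gives $U(\lambda s+(1-\lambda)s')\ge\lambda U(s)+(1-\lambda)U(s')$. Thus $U$ is finite and concave, hence continuous. Since $A$ has rank $n$,
\[
g(x)=-\min_{z\in X}\|A(z-x)\|
\]
is zero for $x\in X$ and negative for every other $x$.
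\end{proof}

\begin{remark}
For $X=\{x^*\}$, the construction is just $U(s)=-\|s-s^*\|$ with $s^*:=b-Ax^*$. In both cases, the proof is unchanged if the $f_i$ are lower semicontinuous convex functions that may take the value $+\infty$, as can happen for unbounded uncertainty sets.
\end{remark}

For comparison, the proof of \cite[Theorem 3.1]{KMT} takes multipliers $\lambda_i$ at $x^*$ and arbitrary numbers $t_i>0$. By complementary slackness, the function it constructs is
\begin{equation} \label{barrier}
c^\top x+\sum_{i:\,\lambda_i>0}\lambda_it_i\ln\left(b_i+t_i-a_i^\top x-f_i(x)\right).
\end{equation}
The next example shows that this function does not always single out $x^*$. So the proof above also closes a small gap.

\begin{example} \label{square}
Let $\mathcal F=[0,1]^2$, $c=(1,0)^\top$, $f_i=0$ for all $i$, and $x^*=(1,\frac12)^\top$. The only active constraint is $x_1\le1$, with multiplier $1$. Then \eqref{barrier} equals $x_1+t\ln(1+t-x_1)$, which is maximized on the whole edge $x_1=1$.
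\end{example}

\section{Cutting planes in the weight space} \label{cuts}

The algorithms of \cite{KMT} solve \eqref{util} by searching the simplex $W:=\{w\in\mathbb R^m: w>0,\ e^\top w=1\}$. The \emph{weighted center} of $w\in W$ is the solution $(x,y,s)$ of
\begin{equation} \label{center}
Ax+s=b,\quad s>0,\quad A^\top y=0,\quad Sy=w.
\end{equation}
It is unique, because \eqref{center} says that $x$ maximizes the strictly concave function $\sum_i w_i\ln(b_i-a_i^\top x)$. Note that $y>0$. Let $W_s$ be the set of weight vectors in $W$ whose center has slack vector $s$, and let $B_s:=\{b-Ax:x\in\mathcal F\}$.

Suppose that $(x,y,s)$ is the center of some $w\in W$, and that $\hat s=b-A\hat x>0$. Then $y^\top\hat s=y^\top b=y^\top s=1$, and $(\hat x,y,\hat s)$ satisfies \eqref{center} for the weight vector $Y\hat s$. Hence
\begin{equation} \label{mix}
Y\hat s\in W_{\hat s}.
\end{equation}

In this section, $w^0,\ldots,w^k$ are arbitrary points of $W$ with centers $(x^i,y^i,s^i)$, the function $U$ is concave, and $s^{opt}$ maximizes $U$ over the points of $B_s$ in its domain. We let $g^i$ be a supergradient of $U$ at $s^i$, that is,
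\begin{equation} \label{super}
(g^i)^\top(s-s^i)\ge U(s)-U(s^i)\quad\text{for every $s$ in the domain of $U$.}
\end{equation}

\subsection{Cuts for NDAS utility functions}
Consider the following property of a function $U:\mathbb R^m_{++}\to\mathbb R$: for every diagonal matrix $D$ with positive diagonal,
\begin{equation} \label{ndas}
U(Ds)\ge U(s)\ \text{ for some } s>0\quad\Longrightarrow\quad U(Ds)\ge U(s)\ \text{ for all } s>0.
\end{equation}
This is the second of the two conditions that define functions \emph{non-decreasing under affine scaling} (NDAS) in \cite[Definition 4.1]{KMT}. The next proposition contains \cite[Propositions 4.1 and 4.2]{KMT}. It needs neither the first NDAS condition nor any rule for choosing the points $w^i$.

\begin{proposition} \label{ndas-prop}
Suppose that $U:\mathbb R^m_{++}\to\mathbb R$ is concave and satisfies \eqref{ndas}. Choose $j\in\{0,\ldots,k\}$ with $U(y^j)$ largest. Then $w^*:=Y^js^{opt}$ belongs to $W_{s^{opt}}$, and
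\[
(g^i)^\top(Y^i)^{-1}(w^*-w^i)\ge0,\qquad i\in\{0,\ldots,k\}.
\]
\end{proposition}

\begin{proof}
The first claim is \eqref{mix}. Fix $i$ and put $D:=(Y^i)^{-1}Y^j$. We have $U(Dy^i)=U(y^j)\ge U(y^i)$, so \eqref{ndas} gives $U(Ds^{opt})\ge U(s^{opt})\ge U(s^i)$. By \eqref{super},
\[
(g^i)^\top(Y^i)^{-1}(w^*-w^i)=(g^i)^\top(Ds^{opt}-s^i)\ge U(Ds^{opt})-U(s^i)\ge0. \qedhere
\]
\end{proof}

\subsection{Cuts for general concave utility functions}
For an arbitrary concave $U$, the algorithm of \cite{KMT} uses the cuts $(u^i)^\top(w-w^i)\ge0$, where
\[
u^i:=(S^i)^{-1}Ah^i,\qquad h^i:=\left(A^\top Y^0(S^i)^{-1}A\right)^{-1}A^\top g^i.
\]
The following identity is due to \cite[Propositions 4.3 and 4.4]{KMT}. We include a condensed form of their computation, to connect Theorem \ref{main} with the algorithm.

\begin{proposition} \label{general-prop}
The hyperplane $(u^i)^\top(w-w^i)=0$ contains $W_{s^i}$, and
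\[
(u^i)^\top(Y^0s-w^i)=(g^i)^\top(s-s^i)\quad\text{for every } s\in B_s.
\]
In particular, $Y^0s^{opt}$ satisfies all the cuts.
\end{proposition}

\begin{proof}
Every $w\in W_{s^i}$ equals $S^iy$ with $A^\top y=0$, so $(u^i)^\top w=(h^i)^\top A^\top y=0$. This applies to $w^i$, which proves the first claim, and by \eqref{mix} it applies to $Y^0s^i$. Since $A^\top Y^0u^i=A^\top g^i$ and $s-s^i$ is in the range of $A$, we get
\[
(u^i)^\top(Y^0s-w^i)=(u^i)^\top Y^0(s-s^i)=(g^i)^\top(s-s^i).
\]
At $s=s^{opt}$, the right-hand side is nonnegative by \eqref{super}.
\end{proof}

The utility function of Theorem \ref{main} is finite and concave, so it has a supergradient at every iterate. For each $x^*\in X$, the vector $Y^0(b-Ax^*)$ therefore satisfies every cut. If $Ax^*<b$, this is a weight vector with center $x^*$. Otherwise, by \eqref{mix}, it is a limit of weight vectors whose centers tend to $x^*$.

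\section{Extensions and conclusion} \label{con}

\subsection{Monotone and differentiable utility functions}
One may ask for a differentiable utility function under which more slack is never worse. It is enough to enlarge the target set and square the distance.

\begin{proposition}
The function $U$ in Theorem \ref{main} can be chosen continuously differentiable and nondecreasing in every coordinate.
\end{proposition}

\begin{proof}
The set $K:=\{b-Az+p: z\in X,\ p\ge0\}$ is convex, and it is closed because $X$ is compact. Let $U(s):=-\dist(s,K)^2$. This function is concave, since the square of a nonnegative convex function is convex. It is nondecreasing, since $K+p\subseteq K$ for $p\ge0$. The squared distance to a nonempty closed convex subset of $\mathbb R^m$ is continuously differentiable \cite{Moreau}.

We have $g\le0$, and $g(x)=0$ if and only if $A(x-z)\le0$ for some $z\in X$. In that case $z+t(x-z)\in\mathcal F$ for all $t\ge0$, and boundedness forces $x=z$. So $g$ vanishes exactly on $X$.
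\end{proof}

\subsection{Utility functions built from the data}
Like the three constructions discussed in Section \ref{intro}, ours uses the solutions of \eqref{robust}. The authors of \cite{KMT} ask whether this can be avoided, and give an approximate answer. An exact answer comes from the penalty functions of Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. We recall the classical argument. Let $v^*$ be the optimal value of \eqref{robust}, and let $\phi(x):=\max_i\left(a_i^\top x+f_i(x)-b_i\right)$.

\begin{proposition}
Suppose that $\phi(\bar x)=-\sigma<0$ and $\bar v\ge v^*$; for instance, $\bar v$ may be the nominal optimal value $\max_{x\in\mathcal F}c^\top x$. If $\rho>(\bar v-c^\top\bar x)/\sigma$, then the concave function
\[
g(x):=c^\top x-\rho\max\{0,\phi(x)\}
\]
attains its maximum over $\mathcal F$ exactly on $X_{opt}$.
\end{proposition}

\begin{proof}
On the feasible region of \eqref{robust} we have $g(x)=c^\top x$. If instead $\tau:=\phi(x)>0$, then $(\sigma x+\tau\bar x)/(\sigma+\tau)$ is feasible by convexity of $\phi$, so its objective value is at most $v^*$. Rearranging gives
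\[
c^\top x\le v^*+\tau(v^*-c^\top\bar x)/\sigma<v^*+\rho\tau,
\]
that is, $g(x)<v^*$.
\end{proof}

The corresponding function of the slacks is $U(s):=g\left((A^\top A)^{-1}A^\top(b-s)\right)$.

\subsection{Conclusion}
We gave direct proofs of the main theorem of \cite{KMT} and of the validity of its cuts. They show the following.
\begin{enumerate}
\item Robust optimization fits into the utility framework because its optimal set is a compact convex subset of $\mathcal F$ and a slack vector determines its point. Duality plays no part.
\item For NDAS utility functions, an optimal weight vector that survives the cuts is given by the dual iterate of largest utility. Only one of the two NDAS conditions is needed.
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{AF} D. Azagra and J. Ferrera. Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. \emph{Proc. Amer. Math. Soc.}, 130:3687--3692, 2002.

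\bibitem{BEN} A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. \emph{Robust Optimization}. Princeton University Press, 2009.

\bibitem{BS} D. Bertsimas and M. Sim. The price of robustness. \emph{Oper. Res.}, 52:35--53, 2004.

\bibitem{Eremin} I. I. Eremin. The penalty method in convex programming. \emph{Soviet Math. Dokl.}, 8:459--462, 1967.

\bibitem{Karimi} M. Karimi. \emph{A Quick-and-Dirty Approach to Robustness in Linear Optimization}. Master's thesis, University of Waterloo, 2012.

\bibitem{KMT} M. Karimi, S. Moazeni, and L. Tun\c{c}el. A utility theory based interactive approach to robustness in linear optimization. \emph{J. Global Optim.}, 70:811--842, 2018. Statement numbers refer to arXiv:1312.4489.

\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

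\bibitem{Zangwill} W. I. Zangwill. Non-linear programming via penalty functions. \emph{Management Sci.}, 13:344--358, 1967.

\end{thebibliography}

\end{document}
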